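\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\II}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\as}{\xrightarrow{a.s.}}

\title{An Elementary Proof of the Risk Limit of the Spectrally-Corrected
and Regularized Minimum Variance Portfolio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Huang found a deterministic equivalent for the risk of the
spectrally-corrected and regularized global minimum variance portfolio
(SCRGMVP). Their proof quotes the limit theorem for the sample eigenvectors
of the spiked model, which contains all of the difficulty. We give a short
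proof that quotes no result of random matrix theory. Each outlying sample
eigenvector is written down, up to a vanishing error, from a geometric
sequence, and its angle with the population eigenvector is found by summing a
geometric series. The Marchenko--Pastur law, resolvents and determinant
equations are not used. Large and small spikes are treated together, and
convergence is almost sure.
\end{abstract}

\section{Introduction}

In the theory of Markowitz \cite{Mar}, an investor who holds $M$ assets with
covariance matrix $\Sigma$ in proportions $w$ bears the risk
$\sigma_M^2(w)=w^T\Sigma w$. Subject to $w^T\mathbf 1_M=1$, this risk is
smallest at the global minimum variance portfolio
\[
w_{GMVP}=\frac{\Sigma^{-1}\mathbf 1_M}{\mathbf 1_M^T\Sigma^{-1}\mathbf 1_M}.
\]
When $M$ is comparable with the sample size $n$, the sample covariance matrix
is a poor substitute for $\Sigma$ here. One remedy is to modify its
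eigenvalues \cite{LW}. Li and Huang \cite{LH} do so in Johnstone's spiked
model \cite{Joh}. Their main result, \cite[Theorem 1]{LH}, gives deterministic
equivalents for the numerator and the denominator of the resulting risk.

That result follows by a few lines of algebra from the limit of the
projections of the outlying sample eigenvectors, which \cite{LH} takes from
\cite{LLB}. A complete proof therefore has to establish this limit. The
outlying eigenvalues were located in \cite{BBP,BS}, and the eigenvector limit
was proved by Paul \cite{Paul}. The proofs known to us fall into two groups.
The first reduces the eigenvalue equation to one of fixed size and evaluates
it with the Marchenko--Pastur law \cite{Paul,Nad,BGN}. The second starts from
the limit of bilinear forms of a resolvent and computes a residue
\cite{BKYY,Noi}.

We construct the eigenvectors instead. For each spike separately, we
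tridiagonalize the whitened sample covariance matrix, starting from the
direction of that spike. The leading rows have almost constant coefficients,
so a geometric sequence almost solves the eigenvalue equation. By rotational
symmetry, the vector so obtained is almost orthogonal to the other spike
directions, so these do not disturb it. A dimension count shows that all the
outlying eigenvectors have been found.

Several ingredients are borrowed. The tridiagonal model is due to Trotter
\cite{Tro} and Silverstein \cite{Sil}, and our bound on its spectrum is
Silverstein's argument. Bloemendal and Vir\'ag \cite{BV1} showed that the
model accommodates one spike. The closest precedent we know is the derivation
in \cite{HV} of the top eigenvalue of a rank-one perturbation of the Gaussian
orthogonal ensemble from its tridiagonal form; the geometric test vector is
the standard one for that problem. See \cite{Vir} for this point of view, and
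\cite{ADT} for Jacobi matrices of general spiked models. The rotational
symmetry of the noise part of a sample eigenvector was used in \cite{Paul}.
Our contribution is to combine these ideas, one spike at a time, into a
complete proof for any fixed number of spikes of either sign. The limits
themselves are not new.

Section \ref{sec:model} recalls the portfolio and Section \ref{sec:results}
states the results. Section \ref{sec:compare} compares the proof with earlier
ones, and Section \ref{sec:concl} concludes. The whole proof of the theorem of
\cite{LH} is in Appendix A. Appendix B is a supplement on returns that are not
normal.

\section{SCRGMVP under Spiked Model}\label{sec:model}

As in \cite{LH}, the returns $y_1,\dots,y_n$ are independent with law
$\mathcal N(\mu,\Sigma)$. Thus $y_t=\mu+\Sigma^{1/2}x_t$, where the $x_t$ are
standard normal vectors in $\mathbb R^M$. The covariance matrix is
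\begin{equation}
\Sigma=\sigma^2\Big(I_M+\sum_{j\in\II}\lambda_jv_jv_j^T\Big),
\end{equation}
where $\II=\II_1\cup\II_2$, $\II_1=\{1,\dots,r_1\}$,
$\II_2=\{-r_2,\dots,-1\}$, and the $v_j$ are deterministic and orthonormal.
Write the sample covariance matrix as
\[
S=\frac1{n-1}\sum_{t=1}^n(y_t-\bar y)(y_t-\bar y)^T=\sum_{k=1}^Ms_ku_ku_k^T,
\qquad s_1\ge\dots\ge s_M,
\]
with orthonormal $u_k$. For $j\in\II_2$ put $(s_j,u_j)=(s_{M+1+j},u_{M+1+j})$.

Let $\gamma_1,\gamma_2$ be regularization parameters with
$1+\gamma_i\lambda_j\ne0$ for $j\in\II_i$, and set
\[
\kappa_j=\frac{\gamma_i\lambda_j}{1+\gamma_i\lambda_j},\qquad j\in\II_i,\ i=1,2.
\]
The SCRGMVP is $\hat w=\tC\mathbf 1_M/(\mathbf 1_M^T\tC\mathbf 1_M)$, where
\begin{equation}\label{eq:C}
\tC=\Big(I_M+\sum_{i=1,2}\gamma_i\sum_{j\in\II_i}\lambda_ju_ju_j^T\Big)^{-1}
=I_M-\sum_{j\in\II}\kappa_ju_ju_j^T .
\end{equation}
With $e=\mathbf 1_M/\sqrt M$, its risk is given by
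\begin{equation}\label{eq:risk}
M\sigma_M^2(\hat w)=\frac{Y}{X^2},\qquad X=e^T\tC e,\qquad Y=e^T\tC\Sigma\tC e.
\end{equation}

\section{Deterministic Equivalent of the Portfolio Risk}\label{sec:results}

All limits are taken as $n\to\infty$ with $M=M(n)$. Vectors may depend on $n$.

\begin{assumption}\label{as:1}
$M/n\to J\in(0,1)$.
\end{assumption}

\begin{assumption}\label{as:2}
The numbers $r_1$, $r_2$ and $\lambda_j$ do not depend on $n$, and
\[
\lambda_1>\dots>\lambda_{r_1}>\sqrt J,\qquad
-\sqrt J>\lambda_{-r_2}>\dots>\lambda_{-1}>-1.
\]
\end{assumption}

The other two assumptions of \cite{LH}, which bound $\|\mu\|$ and
$\|\Sigma\|$, are not needed. Define
\[
a_j=\frac{\lambda_j^2-J}{\lambda_j(\lambda_j+J)}\in(0,1),\qquad
b_j=(e^Tv_j)^2,\qquad
\rho(\lambda)=(1+\lambda)\Big(1+\frac J\lambda\Big),\qquad
\rho_j=\rho(\lambda_j).
\]

\begin{theorem}[{\cite[Theorem 1]{LH}}]\label{thm:1}
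Under Assumptions \ref{as:1} and \ref{as:2},
\[
X-\overline X\as0,\qquad \sigma^{-2}Y-\overline Y\as0,
\]
where
\begin{align*}
\overline X&=1-\sum_{j\in\II}a_jb_j\kappa_j,\\
\overline Y&=1+\sum_{j\in\II}\lambda_jb_j
-2\sum_{j\in\II}(\lambda_j+1)a_jb_j\kappa_j
+\sum_{j\in\II}a_jb_j(\lambda_ja_j+1)\kappa_j^2 .
\end{align*}
The convergence is uniform on any set of parameters $(\gamma_1,\gamma_2)$ on
which the $\kappa_j$ are bounded.
\end{theorem}

In the notation of \cite{LH}, $\kappa_j=\sum_i\gamma_{i,j}\delta_{i,j}$, where
$\delta_{i,j}$ is the indicator of $j\in\II_i$ (see \cite{LLB}). The factor
$\sigma^2$ is missing from the statement in \cite{LH} but appears in the proof
given there.

\begin{theorem}[{\cite[Theorem 2]{LH}}]\label{thm:2}
If in addition $\liminf|\overline X|>0$, then
\[
\sigma^{-2}M\sigma_M^2(\hat w)-\overline Y/\overline X^{\,2}\as0 .
\]
The condition on $\overline X$ holds whenever $\tC$ is positive definite.
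\end{theorem}

Both theorems rest on the next one. It contains \cite[Theorem 4]{LH}, which is
quoted there without proof.

\begin{theorem}\label{thm:3}
Under Assumptions \ref{as:1} and \ref{as:2}, for $j\in\II$ and deterministic
vectors $c,d$ of bounded norm,
\[
s_j/\sigma^2\as\rho_j,\qquad
(c^Tu_j)(d^Tu_j)-a_j(c^Tv_j)(d^Tv_j)\as0 .
\]
\end{theorem}

Besides assuming normality, \cite{LH} describes the entries of $x_t$ as
i.i.d.\ with mean zero and variance one. That description alone does not imply
Theorem \ref{thm:1}, as an example in Appendix B shows, but a fourth moment is
enough.

\begin{theorem}\label{thm:4}
Theorems \ref{thm:1}--\ref{thm:3} remain true if
$x_t=(x_{1t},\dots,x_{Mt})^T$, where $(x_{it})_{i,t\ge1}$ is an array of
i.i.d.\ real variables with mean zero, variance one and finite fourth moment.
\end{theorem}

\section{Comparison with Earlier Proofs}\label{sec:compare}

The passage from Theorem \ref{thm:3} to Theorem \ref{thm:1} is the same
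algebra as in \cite{LH}, so the comparison concerns Theorem \ref{thm:3}. The
most economical earlier proofs that we know for several spikes are those of
\cite{Paul} and \cite{BGN}. The latter covers both signs, and the table sets
its steps beside ours. Here $W=\Sigma^{-1/2}S\Sigma^{-1/2}$.

\begin{center}
\begin{tabular}{p{0.2\textwidth}p{0.37\textwidth}p{0.32\textwidth}}
\toprule
Task & Route of \cite{BGN} & Appendix A\\
\midrule
Spectrum of $W$ & The Marchenko--Pastur law and the limits of the extreme
eigenvalues are inputs & Only an enclosing interval is needed, and it is
proved\\[3pt]
Finding $\rho_j$ & Invert an integral transform of that law
& Apply a row of three entries to a geometric sequence\\[3pt]
Finding $a_j$ & Take the limit of a squared resolvent and differentiate the
transform & Sum a geometric series\\[3pt]
Several spikes & Follow the zeros of a determinant and the associated kernel
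vectors & Treat each spike alone, then count\\
\bottomrule
\end{tabular}
\end{center}

The two routes concern the same object. By \eqref{eq:quasi} below, our vector
$v+h$ equals $(\lambda+J)(\rho(\lambda)I_M-W)^{-1}v$ up to a vanishing error.
The saving comes from using a basis in which its coordinates are explicit.
The same basis yields the enclosing interval.

The spectral measure argument of \cite{Noi} is also brief, but it begins from
the limit of bilinear forms of the resolvent of $S$, which is a substantial
theorem. Appendix A uses only Gram--Schmidt orthogonalization, Gershgorin's
theorem, the min--max principle, dominated convergence, and Markov's
inequality with the Borel--Cantelli lemma.

\section{Conclusion}\label{sec:concl}

The risk formula of the SCRGMVP comes from one geometric sequence for each
spike, with ratio $\sqrt J/\lambda_j$. The threshold $|\lambda_j|>\sqrt J$
says that this sequence is square summable. Its recurrence gives the outlying
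eigenvalue $\rho_j$, and its sum of squares gives the factor $a_j$. For a
small spike the ratio is negative, and nothing else changes.

\appendix
\setcounter{section}{1}\setcounter{equation}{0}
\section*{Appendix A. Proof of Theorems \ref{thm:1}--\ref{thm:3}}

By scaling we may take $\sigma=1$. The symbol $o(1)$ denotes a number or a
vector whose norm tends to zero almost surely. Put $N=n-1$, and take $n$ so
large that $M<N$. Let $Z=(x_1,\dots,x_n)$, and let the columns of the
$n\times N$ matrix $U$ be an orthonormal basis of $\mathbf 1_n^\perp$. Then
$G=ZU$ is an $M\times N$ matrix of independent standard normal entries, and
\[
S=\Sigma^{1/2}W\Sigma^{1/2},\qquad W=GG^T/N .
\]

\begin{lemma}\label{lem}
\textup{(i)} The extreme eigenvalues of $W$ satisfy
\[
(1-\sqrt J)^2-o(1)\le\ell_{\min}\le\ell_{\max}\le(1+\sqrt J)^2+o(1).
\]
\textup{(ii)} Let $v$ be a deterministic unit vector, and fix $\lambda>-1$
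with $|\lambda|>\sqrt J$. There is a random vector $h\perp v$ such that
\begin{equation}\label{eq:quasi}
W(v+h)=\rho(\lambda)\Big(\frac{v}{1+\lambda}+h\Big)+o(1),\qquad
\|h\|^2\to\frac{J}{\lambda^2-J},
\end{equation}
and $c^Th=o(1)$ for every deterministic $c$ of bounded norm.
\end{lemma}

\begin{proof}
\emph{Step 1: the tridiagonal form.}
Use a deterministic orthonormal basis of $\mathbb R^M$ whose first vector is
$v$. Write $\chi_m$ for the length of a standard normal vector in
$\mathbb R^m$. Multiply $G$ on the right by an orthogonal matrix, depending
only on the first row, that turns this row into $(\chi_N,0,\dots,0)$. The
other rows remain independent and standard normal. Next apply to rows
$2,\dots,M$ an orthogonal matrix, depending only on the first column, that
turns this column into $(\chi_N,\chi_{M-1},0,\dots,0)^T$. The lower right
$(M-1)\times(N-1)$ block is again standard normal. Repeat the procedure on
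this block; the first row and column are not affected.

In the end we have an orthogonal matrix $Q$ with first column $v$ such that
\[
T:=Q^TWQ=BB^T/N,
\]
where $B$ is $M\times M$ lower bidiagonal, $B_{kk}\sim\chi_{N-k+1}$ and
$B_{k+1,k}\sim\chi_{M-k}$.

We have $|\chi_m-\sqrt m|\le|\chi_m^2-m|/\sqrt m$. The sixth moment of the
right side is bounded in $m$, since $\chi_m^2-m$ is a sum of $m$ centered
i.i.d.\ variables with all moments finite. So the probability that one of the
$2M-1$ entries $\chi_m$ of $B$ differs from its $\sqrt m$ by more than
$\varepsilon\sqrt N$ is $O(MN^{-3})$, which is summable. Put
$\alpha_k=\sqrt{(N-k)/N}$ and $\beta_k=\sqrt{(M-k)/N}$. By Borel--Cantelli,
the rows of the tridiagonal matrix $T$ satisfy, uniformly in $2\le k\le M$,
\begin{equation}\label{eq:rows}
\begin{aligned}
(T_{11},T_{12})&=(1,\sqrt J)+o(1),\\
(T_{k,k-1},T_{kk},T_{k,k+1})
&=(\alpha_k\beta_k,\ \alpha_k^2+\beta_k^2,\ \alpha_k\beta_k)+o(1),
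\end{aligned}
\end{equation}
where $T_{M,M+1}=0$.

\emph{Step 2: the spectrum.}
By Gershgorin's theorem, every eigenvalue of $T$ is within $o(1)$ of
$[1-\sqrt J,1+\sqrt J]$ or of one of the intervals
$[(\alpha_k-\beta_k)^2,(\alpha_k+\beta_k)^2]$. This gives (i), because
\[
\alpha_k+\beta_k\le1+\sqrt{M/N},\qquad
\alpha_k-\beta_k=\frac{1-M/N}{\alpha_k+\beta_k}\ge1-\sqrt{M/N}.
\]

\emph{Step 3: the geometric sequence.}
Let $q=\sqrt J/\lambda$, so that $|q|<1$, and define $h$ by
\[
v+h=Qg,\qquad g=(1,q,q^2,\dots,q^{M-1})^T .
\]
Then $h\perp v$ and $\|h\|^2\to q^2/(1-q^2)=J/(\lambda^2-J)$. For fixed
$k\ge2$ we have $\alpha_k\to1$ and $\beta_k\to\sqrt J$, so \eqref{eq:rows}
gives
\[
(Tg)_1\to1+\sqrt Jq=\frac{\rho(\lambda)}{1+\lambda},\qquad
(Tg)_k\to\Big(\frac{\sqrt J}q+1+J+\sqrt Jq\Big)q^{k-1}=\rho(\lambda)q^{k-1}.
\]
It also gives $|(Tg)_k|\le C|q|^k$ for all $k$ once $n$ is large. By dominated
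convergence these limits hold in Euclidean norm. Multiplying by $Q$ proves
\eqref{eq:quasi}.

\emph{Step 4: the direction of $h$.}
Since $WQ=QT$ and the entries $T_{k+1,k}$ are almost surely positive, the
columns of $Q$ are the Gram--Schmidt orthonormalization of
$v,Wv,\dots,W^{M-1}v$. Let $R$ be an orthogonal matrix with $Rv=v$. Replacing
$W$ by $RWR^T$, which has the same law, replaces $Q$ by $RQ$ and $h$ by $Rh$.
Hence $h$, whose length is deterministic and bounded, is uniform on a sphere
in $v^\perp$. Therefore
\[
\E(c^Th)^4\le\frac{3\|c\|^4\|h\|^4}{(M-1)^2}.
\]
This is summable in $n$, so $c^Th=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
For each $j\in\II$, let $h_j$ be the vector given by Lemma \ref{lem} for
$(v_j,\lambda_j)$, and put
\[
\xi_j=v_j+\sqrt{1+\lambda_j}\,h_j,\qquad\text{so that}\qquad
\|\xi_j\|^2\to1+\frac{(1+\lambda_j)J}{\lambda_j^2-J}=\frac1{a_j}.
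\]
Since $v_k^Th_j=o(1)$ for all $k\in\II$, we have $\Sigma^{1/2}h_j=h_j+o(1)$.
Thus $\Sigma^{1/2}\xi_j=\sqrt{1+\lambda_j}\,(v_j+h_j)+o(1)$. As $\|W\|$ is
bounded, \eqref{eq:quasi} yields
\begin{equation}\label{eq:approx}
S\xi_j=\rho_j\sqrt{1+\lambda_j}\;\Sigma^{1/2}
\Big(\frac{v_j}{1+\lambda_j}+h_j\Big)+o(1)=\rho_j\xi_j+o(1).
\end{equation}
In particular, $S$ has an eigenvalue within $o(1)$ of $\rho_j$.

We identify this eigenvalue by counting. If a unit vector $x$ is orthogonal to
all $v_j$ with $j\in\II_1$, then
$x^TSx\le\ell_{\max}\,x^T\Sigma x\le\ell_{\max}$. If it is orthogonal to all
$v_j$ with $j\in\II_2$, then likewise $x^TSx\ge\ell_{\min}$. By the min--max
principle,
\begin{equation}\label{eq:count}
\ell_{\min}\le s_k\le\ell_{\max}\qquad(r_1<k\le M-r_2).
\end{equation}
The function $\rho(\lambda)=1+J+\lambda+J/\lambda$ is strictly increasing on
each of the half-lines $|\lambda|\ge\sqrt J$, and
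$\rho(\pm\sqrt J)=(1\pm\sqrt J)^2$. Hence
\[
\rho_1>\dots>\rho_{r_1}>(1+\sqrt J)^2>(1-\sqrt J)^2>\rho_{-r_2}>\dots>\rho_{-1}.
\]
Take any $\delta>0$ so small that the intervals
$K_j=[\rho_j-\delta,\rho_j+\delta]$ are disjoint from each other and from
$[(1-\sqrt J)^2,(1+\sqrt J)^2]$. For large $n$, each of these $r_1+r_2$
intervals contains an eigenvalue of $S$. By \eqref{eq:count} and Lemma
\ref{lem}(i), only the $r_1+r_2$ eigenvalues $s_j$, $j\in\II$, are available.
So $K_j$ contains exactly one eigenvalue, counted with multiplicity, and by
the ordering it is $s_j$. This proves $s_j\to\rho_j$.

All other eigenvalues are at distance at least $\delta$ from $\rho_j$, so
\eqref{eq:approx} gives
\[
\delta\,\|\xi_j-(u_j^T\xi_j)u_j\|\le\|S\xi_j-\rho_j\xi_j\|=o(1).
\]
With a suitable choice of sign, therefore, $u_j=\sqrt{a_j}\,\xi_j+o(1)$.
Finally, $c^T\xi_j=c^Tv_j+o(1)$ by Lemma \ref{lem}(ii), and the same holds for
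$d$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:1} and \ref{thm:2}]
Apply Theorem \ref{thm:3} to \eqref{eq:C}, with $c$ and $d$ chosen among $e$
and the $v_j$. This gives
\begin{align*}
X=e^T\tC e&=1-\sum_{j\in\II}\kappa_ja_jb_j+o(1),\\
\|\tC e\|^2&=1-\sum_{j\in\II}(2\kappa_j-\kappa_j^2)a_jb_j+o(1),\\
v_j^T\tC e&=(1-\kappa_ja_j)\,v_j^Te+o(1).
\end{align*}
The $u_j$ do not depend on $(\gamma_1,\gamma_2)$, so the errors are uniform
for bounded $\kappa_j$. Since
$Y=\|\tC e\|^2+\sum_j\lambda_j(v_j^T\tC e)^2$, we obtain
\[
Y=1-\sum_{j\in\II}(2\kappa_j-\kappa_j^2)a_jb_j
+\sum_{j\in\II}\lambda_jb_j(1-\kappa_ja_j)^2+o(1)=\overline Y+o(1).
\]
This proves Theorem \ref{thm:1}. The limit in Theorem \ref{thm:2} follows from
\eqref{eq:risk}, because $\overline Y$ is bounded. If $\tC$ is positive
definite, then every $\kappa_j<1$, and $\sum_jb_j\le1$ gives
$\overline X\ge1-\max_ja_j>0$.
\end{proof}

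\setcounter{section}{2}\setcounter{equation}{0}
\section*{Appendix B. Proof of Theorem \ref{thm:4}}

This appendix is not needed for normal returns. It transfers the normal case
by Lindeberg's replacement method and a martingale bound of the kind used in
\cite{BMP}. Keep $\sigma=1$ and the definitions of $Z$ and $W=ZUU^TZ^T/N$.
Here we do quote three results, all on matrices without spikes.
\begin{itemize}
\item[(a)] If $Z$ is the $M\times n$ corner of an i.i.d.\ array with mean
zero, variance $\tau^2$ and finite fourth moment, then
$\|Z\|/\sqrt n\as\tau(1+\sqrt J)$ \cite{YBK}.
\item[(b)] If also $\tau=1$, the smallest eigenvalue of the centered sample
covariance matrix $W$ tends almost surely to $(1-\sqrt J)^2$ \cite{XZ}.
\item[(c)] If the entries of $Z$ are independent, centered and uniformly
sub-Gaussian, then $\mathbb P(\|Z\|>C(\sqrt M+\sqrt n+s))\le2\exp(-s^2)$ for
$s>0$ \cite[Theorem 4.4.5]{Ver}. In particular, every moment of
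$\|Z\|/\sqrt n$ is bounded.
\end{itemize}
By (a) and (b), Lemma \ref{lem}(i) still holds. Let $S'$ be the sample
covariance matrix of normal returns with the same $\Sigma$. We claim that, for
fixed $k$ and deterministic bounded $c$,
\begin{equation}\label{eq:univ}
c^TS^kc-c^T(S')^kc\as0 .
\end{equation}

Truncate, center and rescale the $x_{it}$, so that they become bounded with
mean zero and variance one. The change in each entry has variance $\tau^2$,
which can be made arbitrarily small. By (a), the change in $S$ has norm
$O(\tau)+o(1)$. It therefore suffices to prove \eqref{eq:univ} for bounded
entries.

Consider any sample of independent columns, each having either this bounded
law or the normal law. The bounds below are uniform over such samples and over
$t$. Let $m$ be the mean of the columns other than $x_t$. Then
\[
S=A+zz^T/n,\qquad z=\Sigma^{1/2}(x_t-m),\qquad
A=\frac1N\sum_{t'\ne t}\Sigma^{1/2}(x_{t'}-m)(x_{t'}-m)^T\Sigma^{1/2}.
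\]
The pair $(A,m)$ is independent of $x_t$, and all moments of $\|A\|$ and
$\|m\|$ are bounded by (c). The difference $D_t=c^TS^kc-c^TA^kc$ is a sum of
$2^k-1$ terms of the form
\[
\frac1n\,(c^TA^{p_0}z)(z^TA^{p_l}c)\prod_{i=1}^{l-1}\frac{z^TA^{p_i}z}{n}.
\]
Conditioning on $(A,m)$ shows that each factor $c^TA^pz$ and $z^TA^pz/n$ has
bounded moments of every order. Hence $\|D_t\|_{L^4}=O(1/n)$.

For a fixed symmetric matrix $F$ we have
$\operatorname{Var}(x_t^TFx_t)\le C\operatorname{tr}F^2$. It follows that
\[
\big\|z^TA^pz/n-\operatorname{tr}(\Sigma A^p)/n\big\|_{L^2}=O(n^{-1/2}),
\]
the terms containing $m$ contributing $O(1/n)$. By H\"older's inequality,
replacing each factor $z^TA^pz/n$ by this trace changes $\E D_t$ by
$O(n^{-3/2})$. What remains is a polynomial of degree two in $x_t$, whose
expectation is the same for both laws. Exchanging the $n$ columns one at a
time, we find $\E c^TS^kc-\E c^T(S')^kc=O(n^{-1/2})$.

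Let $\E_t$ denote expectation given $x_1,\dots,x_t$. The martingale
differences of $c^TS^kc$ are $\Delta_t=(\E_t-\E_{t-1})D_t$. Burkholder's
inequality gives
\[
\E\big(c^TS^kc-\E c^TS^kc\big)^4\le C\,\E\Big(\sum_t\Delta_t^2\Big)^2=O(n^{-2}),
\]
and the same holds for $S'$. Borel--Cantelli now proves \eqref{eq:univ}.

The spectra of $S$ and $S'$ eventually lie in a fixed compact interval. By
polynomial approximation, \eqref{eq:univ} extends from powers to continuous
functions $f$. Take $f$ supported in $K_j$ with $f(\rho_j)=1$. The results of
Appendix A for $S'$ then give
\[
c^Tf(S)c=a_j(c^Tv_j)^2+o(1).
\]
The choice $c=v_j$ shows that each $K_j$ eventually contains an eigenvalue of
$S$. By the count following \eqref{eq:count}, it contains only $s_j$, and
$s_j\to\rho_j$ because $\delta$ is arbitrary. Thus $f(S)=f(s_j)u_ju_j^T$ with
$f(s_j)\to1$. This proves Theorem \ref{thm:3} for $c=d$, and polarization
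gives the general case. Theorems \ref{thm:1} and \ref{thm:2} follow as before.
\qed

\medskip
\noindent\emph{Two moments are not enough.}
Let $r_1=1$, $r_2=0$, $v_1=e$ and $\gamma_1>0$. Let the $x_{it}$ be symmetric
with variance one and $\mathbb P(|x_{it}|>s)\sim Cs^{-3}$. For all $i\le M$
and $t\le n/2$,
\[
s_1\ge W_{ii}\ge(x_{i,2t}-x_{i,2t-1})^2/(2N).
\]
The largest of these independent differences has order $n^{2/3}$, so
$s_1\to\infty$ in probability. Since $\E\,e^TSe=1+\lambda_1$, it follows that
$(e^Tu_1)^2\le e^TSe/s_1\to0$ in probability. Hence $X\to1$ in probability,
whereas $\overline X=1-a_1\kappa_1<1$.

\end{document}
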